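# Phase Consistency of the Quasi-Maximum Likelihood Estimator in Multireference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-maximum likelihood estimator learns a signal from noisy shifted copies by aligning and averaging them. Its Fourier amplitudes are biased, but its Fourier phases have been conjectured to be consistent. We disprove this conjecture. For signal length six and for every sufficiently large length, there are a noise level and an open set of signals for which every correction of the amplitudes leaves a constant relative error. We also show that the conjecture holds at both ends of the noise range. If no Fourier coefficient of the signal vanishes, the corrected estimator is consistent for all sufficiently small and all sufficiently large noise levels $\sigma$. At high noise, its mean squared error from $n$ observations is $O(\sigma^6/n)$, so hard alignment attains the optimal sample complexity in $\sigma$. The proofs treat the estimator as a Fréchet mean in an orbit space and reduce its phases to the Taylor coefficients of an expected Gaussian maximum.

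**Contents.** 1 Introduction · 2 Geometry of Signal Spaces · 3 Asymptotic Behavior of the Quasi-MLE · 4 Phase Selection at High Noise · 5 Conclusion · A Comparison of Gaussian Maxima · B Proofs

## 1 Introduction

Multireference alignment is the problem of learning a signal from noisy copies that have undergone unknown cyclic shifts. It is a Gaussian mixture model whose centers form a group orbit, and it serves as a basic model for template estimation and cryo-electron microscopy. A natural estimator chooses the shifts under which the observations agree best and then averages. Bandeira, Charikar, Singer, and Zhu [4] call it the quasi-maximum likelihood estimator (quasi-MLE). Its objective is the one minimized by the widely used hard-assignment algorithm.

Aligning noise inflates the power spectrum of the average. This bias is easy to remove, because the power spectrum is shift invariant and can be estimated directly. Everything therefore depends on the Fourier phases. Bandeira [3, Open Problem 10.4] records the conjecture that these are consistent and asks two questions, the second of which also appears in [4, Section 6]:

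- **(Q1)** Is the quasi-MLE consistent once its power spectrum has been corrected?
- **(Q2)** How many observations are needed for accurate recovery at noise level $\sigma$?

If arbitrary estimators are allowed, (Q2) is well understood. For generic signals and uniform shifts, order $\sigma^6$ observations are necessary, and the method of moments attains this order [14]. Much less is known about the quasi-MLE. Devilliers, Pennec, and Allassonnière [6] showed that its uncorrected bias grows linearly in $\sigma$. Balanov, Huleihel, and Bendory [1, 2] showed that aligning pure noise to a template reproduces the phases of the template. Shahverdi, Ström, and Andén [15] studied the critical points of the alignment objective among signals with a prescribed power spectrum. These results do not determine the phases of the global minimizer.

This paper shows that (i) the answer to (Q1) is negative, with a relative error bounded below independently of the signal length; (ii) for generic signals, the answer is positive at low and at high noise; and (iii) in the high-noise case, order $\sigma^6$ observations suffice for the corrected quasi-MLE. Results (ii) and (iii) hold even though the individual shifts cannot be recovered at high noise.

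The quasi-MLE is a sample Fréchet mean in the space of signals modulo shifts, so its limit points minimize an expected Fréchet function. At high noise, these minimizers have an almost flat spectrum, by an inequality of Mulgund [12]. Their phases are then selected by the shortest additive relations among the frequencies of the signal. Relations of length three favor the true phases, whereas relations of certain larger lengths oppose them.

Section 2 introduces the orbit space, and Section 3 states the main results. Section 4 describes the selection mechanism and the counterexamples. Section 5 concludes. All proofs are in the appendix.

## 2 Geometry of Signal Spaces

This section fixes the model and introduces coordinates that separate amplitudes from phases.

### 2.1 Signals

A signal is a vector $x\in\mathbb R^L$ indexed by $\mathbb Z_L$, where $L\ge3$. The shift $R_l$ is defined by $(R_lx)_j=x_{j-l}$. With $\omega=e^{2\pi\mathrm i/L}$, the Fourier coefficients of $x$ are
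$$\hat x_s=L^{-1/2}\sum_j x_j\omega^{-js}.$$
Thus $R_l$ multiplies $\hat x_s$ by $\omega^{-ls}$. For real $\tau$, the *fractional shift* $R_\tau$ multiplies $\hat x_s$ by $e^{-2\pi\mathrm i\tau s/L}$ if $|s|<L/2$, and by $\cos\pi\tau$ if $s=L/2$.

We observe
$$Y_i=R_{l_i}u+\sigma\xi_i,\qquad i=1,\dots,n.$$
Here $u$ is unknown, $\sigma>0$ is known, and the $\xi_i$ are independent standard Gaussian vectors. The shifts $l_i$ are arbitrary and independent of the noise.

### 2.2 The Orbit Space of Signals

Only the orbit of $u$ is identifiable. We equip the orbit space $\mathbb R^L/\mathbb Z_L$ with the metric
$$\delta(x,z)=\min_{l\in\mathbb Z_L}\|x-R_lz\|.$$
The objective and the amplitude estimates below depend on the observations only through their orbits. Since the noise law is shift invariant, we assume $l_i=0$ without loss of generality. We write $Y=u+\sigma\xi$ for a generic observation.

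### 2.3 Amplitudes and Phase Errors

Let $\operatorname{sgn}w=w/|w|$ for $w\ne0$, and $\operatorname{sgn}0=1$. For $s\ne0$, put $\rho_s=|\hat u_s|$. The *amplitudes* and the *phase error* of a signal $z$ are
$$a_s=|\hat z_s|,\qquad \chi_s=\operatorname{sgn}\hat z_s/\operatorname{sgn}\hat u_s\qquad(s\ne0).$$
With $\chi_0=1$, the phase error belongs to the compact group
$$\mathbb T=\{\chi\in\mathbb C^{\mathbb Z_L}:\ |\chi_s|=1,\ \chi_0=1,\ \chi_{-s}=\overline{\chi_s}\}.$$
Its identity is the all-ones vector $\mathbf 1$. We measure phase errors modulo shifts by
$$d(\chi)=\min_{l\in\mathbb Z_L}\|\chi-(\omega^{ls})_s\|.$$

## 3 Asymptotic Behavior of the Quasi-MLE

We first define the estimator and its corrections. We then state when its phases are consistent and when they are not.

### 3.1 Fréchet Functions and Corrections

The sample and expected Fréchet functions are
$$F_n(z)=\frac1n\sum_{i=1}^n\delta(Y_i,z)^2,\qquad F(z)=\mathbb E\,\delta(Y,z)^2.$$
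A *quasi-MLE* $Z_n$ is any measurable choice of a minimizer of $F_n$. Equivalently, $Z_n$ is the average of the $R_{-j_i}Y_i$ for shifts $j_i$ that minimize $\sum_{i,i'}\|R_{-j_i}Y_i-R_{-j_{i'}}Y_{i'}\|^2$. This is the formulation in [4].

A *correction* of $z$ is any signal $w$ with $\hat w_s\in[0,\infty)\cdot\operatorname{sgn}\hat z_s$ for all $s\ne0$. The *standard correction* $U_n$ of $Z_n$ keeps the zeroth Fourier coefficient and has amplitudes
$$\tilde\rho_s=\Big(\frac1n\sum_{i=1}^n|\hat Y_{i,s}|^2-\sigma^2\Big)_+^{1/2}.$$

Let $\mathcal F(u)\subset\mathbb R^L$ be the set of minimizers of $F$. The next lemma is standard. Its convergence statement goes back to Ziezold [19]. We argue with pullbacks to Euclidean space, as Jain [9] does for orbit spaces of partitions.

**Lemma 3.1.** *Fix $\sigma$. The set $\mathcal F(u)$ is non-empty and compact. Every open set containing $\mathcal F(u)$ almost surely contains $Z_n$ for all large $n$. It also contains $\mathcal F(u')$ for all $u'$ sufficiently close to $u$.*

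### 3.2 Consistency at Low and High Noise

For $B\ge1$, let $\mathcal U_B$ be the set of signals with $1/B\le\rho_s\le B$ for all $s\ne0$. Almost every signal belongs to some $\mathcal U_B$.

**Theorem 3.2.** *There are positive constants $\sigma_0,\sigma_1,C$, depending only on $L$ and $B$, such that the following holds for every $u\in\mathcal U_B$:*

1. *If $\sigma\le\sigma_0$ or $\sigma\ge\sigma_1$, then $\delta(U_n,u)\to0$ almost surely.*
2. *If $\sigma\ge\sigma_1$, then $\mathbb E\,\delta(U_n,u)^2\le C\sigma^6/n$ for all $n\ge1$.*

In the first assertion, $\sigma$ is fixed and the asymptotic phase error is exactly zero. The second assertion matches the lower bound of order $\sigma^6$ on the sample size of arbitrary estimators [14].

### 3.3 Inconsistency

The negative result covers every correction, including those that know the true amplitudes.

**Theorem 3.3.** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $L=6$ or $L\ge L_0$. Then there is a signal $u\ne0$ that has, for every sufficiently large $\sigma$, an open neighborhood $\mathcal O_\sigma$ on which the phases are inconsistent. More precisely, if the true signal is $u'\in\mathcal O_\sigma$, then almost surely, for all large $n$, every correction $w$ of $Z_n$ satisfies*
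$$\delta(w,u')\ge c\|u'\|.$$
*In addition:*

1. *For $L=6$, one can take $u_j=\cos(\pi j/3)$ and $c=0.49$.*
2. *For $L\ge L_0$, we even have $\|w-R_\tau u'\|\ge c\|u'\|$ for all real $\tau$.*

The last assertion shows that the error is not caused by restricting shifts to the sampling grid. Since $\bigcup_B\mathcal U_B$ is open and dense, the two theorems imply that consistency is not monotone in the noise level.

**Corollary 3.4.** *For $L=6$ and every $L\ge L_0$, there is a non-empty open set of signals for which $U_n$ is consistent at all sufficiently small and all sufficiently large noise levels, but inconsistent at an intermediate one.*

## 4 Phase Selection at High Noise

This section presents the three ingredients of Theorem 3.3. The first also underlies Theorem 3.2.

### 4.1 Selection by Shortest Relations

The *support* of $u$ is the set of frequencies $s\ne0$ with $\rho_s>0$. A *relation* of length $k$ is a tuple $(s_1,\dots,s_k)$ from the support whose sum is zero modulo $L$. It is *trivial* if it splits into pairs $(s,-s)$. Summing over all relations of length $k$, we define the real function
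$$P_k(\chi)=\sum_{(s_1,\dots,s_k)}\ \prod_{j=1}^k\rho_{s_j}\chi_{s_j}.$$
Trivial relations contribute constants to $P_k$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $r=\varphi/\Phi$. Let $M_L$ be the maximum of $L$ independent standard normal variables. We set
$$\alpha=\frac{\sqrt L\ \mathbb EM_L}{L-1},\qquad c_k(L)=(-1)^k\,\mathbb E\,r^{(k-2)}(M_L).$$

**Theorem 4.1.** *Let $k\ge3$, and suppose that all relations of length less than $k$ are trivial. For each $\sigma$, choose $z_\sigma\in\mathcal F(u)$. As $\sigma\to\infty$:*

1. *Every amplitude of $z_\sigma/\sigma$ converges to $\alpha$.*
2. *Every limit point of the phase errors of $z_\sigma$ maximizes $c_k(L)P_k$ over $\mathbb T$.*

The true phases $\chi=\mathbf1$ always maximize $P_k$. If $c_k(L)<0$, the estimator minimizes $P_k$ instead. Expansions in powers of $1/\sigma$ have been used for the marginal likelihood in [8, 10], where each order rewards matching a moment of the true signal. For hard alignment, an order can enter with the wrong sign.

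### 4.2 Signs of the Coefficients

**Proposition 4.2.**

1. *$c_3(L)>0$ for all $L$.*
2. *$c_6(6)<0$.*
3. *For every $k_0$ and all sufficiently large $L$, there is an odd $k$ with $k_0\le k\le22\log L$ and $c_k(L)<0$.*

### 4.3 Frequency Sets with Large Phase Error

A single relation of length $k$ can change sign when each phase moves by only $\pi/k$. An error that is independent of $L$ therefore requires many shortest relations. For an angle $\theta$, let $|\theta|$ denote its distance to zero in $\mathbb R/2\pi\mathbb Z$.

**Proposition 4.3.** *There are absolute constants $\eta\in(0,1)$ and $k_0$ such that, for every odd $k\ge k_0$, there is a non-empty set $S$ of positive integers with the following properties:*

1. *$k\max S<e^{k/22}$.*
2. *Every nonzero $x\in\mathbb Z^S$ with $\sum_sx_ss=0$ has $\|x\|_1\ge k$.*
3. *Suppose that angles $(\theta_s)_{s\in S}$ satisfy $\sum_sx_s\theta_s=\pi$ modulo $2\pi$ for every such $x$ with $\|x\|_1=k$. Then $|\theta_s|\ge\eta$ for at least $|S|/20$ elements $s$.*

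For large $L$, the signal in Theorem 3.3 has unit amplitudes on $S\cup(-S)$, and all its other Fourier coefficients vanish.

## 5 Conclusion

Correcting the power spectrum does not make the quasi-MLE consistent in general, and the remaining error can be a constant fraction of the signal. For a fixed generic signal, failure is confined to intermediate noise levels. At high noise, the corrected estimator is consistent and has the optimal sample complexity in $\sigma$.

We have not computed $L_0$, and we do not decide (Q1) for the individual lengths below $L_0$ other than six. The dependence of Theorem 3.2 on $L$ also remains to be determined. Our results concern global minimizers whose amplitudes are corrected afterwards. Local algorithms and the constrained estimator of [15] require a separate analysis.

## A Comparison of Gaussian Maxima

Throughout the appendix, we use the elementary facts
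$$r'=-r(t+r),\qquad t+r(t)>0,\qquad r(t)\le1+|t|,\qquad \varphi\le r\le2\varphi\ \text{ on }[0,\infty).$$

The following lemma is a special case of Mulgund's theorem [12]; for strictness see also [17]. We include a short proof, using the tilting idea of [12] and a doubling argument for the centered product inequality of Nakamura and Tsuji [13].

**Lemma A.1.** *Let $X$ be a centered Gaussian vector in $\mathbb R^L$ whose covariance $\Gamma$ has unit diagonal and satisfies $\Gamma\mathbf1=\mathbf1$. If $\Gamma\ne I$, then $\mathbb E\max_lX_l<\mathbb EM_L$.*

*Proof.* It suffices to show $\mathbb P(\max_lX_l\le t)>\Phi(t)^L$ for every $t$. Put $\lambda=r(t)$ and
$$f(x)=e^{\lambda x-\lambda^2/2}\,1_{\{x\le t+\lambda\}}/\Phi(t).$$
Then $f$ is bounded and log-concave, and $f\varphi$ is a probability density with mean zero. Write $Q_\Gamma(g)=\mathbb E\prod_lg(X_l)$. The exponential factor shifts the mean of $X$ by $\lambda\Gamma\mathbf1=\lambda\mathbf1$, so
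$$Q_\Gamma(f)=\mathbb P(\max_lX_l\le t)/\Phi(t)^L.$$

For bounded log-concave $g$, define
$$Tg(x)=\int g\Big(\frac{x+y}{\sqrt2}\Big)g\Big(\frac{x-y}{\sqrt2}\Big)\varphi(y)\,dy.$$
This function is bounded, and it is log-concave by Prékopa's theorem. If $g\varphi$ is the density of independent variables $V,V'$, then $(Tg)\varphi$ is the density of $(V+V')/\sqrt2$.

Šidák's inequality [16] states that every centered Gaussian vector satisfies
$$\mathbb P(|X_l|\le b_l\ \forall l)\ge\mathbb P(|X_1|\le b_1)\,\mathbb P(|X_l|\le b_l\ \forall l\ne1).$$
Iteration and integration over level sets give $\mathbb E\prod_lg_l(X_l)\ge\prod_l\mathbb Eg_l(X_l)$ for even log-concave $g_l$. Let $X'$ be an independent copy of $X$. Conditioning on $X$, we obtain, for any correlation matrix $\Gamma$,
$$Q_\Gamma(g)^2=\mathbb E\prod_lg\Big(\frac{X_l+X_l'}{\sqrt2}\Big)g\Big(\frac{X_l-X'_l}{\sqrt2}\Big)\ge Q_\Gamma(Tg).\tag{1}$$

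Suppose that $\Gamma$ is nonsingular. Then $Q_\Gamma(T^jf)$ is the integral of the positive continuous density ratio $dN(0,\Gamma)/dN(0,I)$ against the product measure with marginals $(T^jf)\varphi$. These marginals have mean zero and a common variance. By Chebyshev's inequality, $\inf_jQ_\Gamma(T^jf)>0$. Since (1) gives $Q_\Gamma(Tf)^{2^j}\ge Q_\Gamma(T^{j+1}f)$, we conclude that $Q_\Gamma(Tf)\ge1$. This extends to singular $\Gamma$ by approximation, because $Tf$ is bounded and continuous.

It remains to see that (1) is strict for $g=f$. As a function of $X'$, the product in (1) is a positive multiple of the indicator of the box $|X'_l|\le\sqrt2(t+\lambda)-X_l$. Since $t+\lambda>0$, all sides of this box are positive with positive probability. Use Šidák's inequality to split off all coordinates except two correlated ones, say $X'_1$ and $X'_2$.

For these two, the inequality is strict. This is clear if their correlation is $\pm1$. Otherwise, $\mathbb P(|X'_2|\le b_2\mid X'_1=x)$ is strictly decreasing in $|x|$, which again gives strictness. Hence $Q_\Gamma(f)^2>Q_\Gamma(Tf)\ge1$. ∎

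## B Proofs

Expanding the square shows that minimizing $F$ is equivalent to maximizing
$$J(z)=\mathbb E\max_l\langle R_lz,Y\rangle-\tfrac12\|z\|^2.$$
Likewise, $Z_n$ maximizes the empirical version $J_n$ of $J$.

### B.1 Proof of Lemma 3.1

The function $J_n+\frac12\|\cdot\|^2$ is Lipschitz with constant $K_n=\frac1n\sum_i\|Y_i\|$, and $K_n$ converges almost surely. The strong law on a countable dense set therefore gives $J_n\to J$ locally uniformly, almost surely. Since $J_n(0)=0$, maximizers of $J_n$ exist and have norm at most $2K_n$. The same holds for $J$ with $\mathbb E\|Y\|$ in place of $K_n$. Thus $\mathcal F(u)$ is non-empty and compact, and it contains every limit point of the bounded sequence $Z_n$.

Replacing $u$ by $u'$ changes $J(z)$ by at most $\|z\|\|u-u'\|$. The same argument then proves the last assertion. ∎

### B.2 Proof of Theorem 4.1

#### Step 1: Passing to Amplitudes and Phases

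Let $X^a$ be a centered Gaussian vector with
$$\operatorname{Cov}(X^a_l,X^a_{l'})=1+\sum_{s\ne0}a_s^2\omega^{(l-l')s}.$$
Define
$$\Psi_a(m)=\mathbb E\max_l(m_l+X_l^a),\qquad m_l(a,\chi)=\sum_{s\ne0}a_s\rho_s\chi_s\omega^{-ls}.$$
The constant $1$ in the covariance corresponds to a centered summand common to all coordinates. Replacing it by any non-negative number leaves $\Psi_a$ unchanged. Parseval's identity gives
$$J(z)=\hat z_0\hat u_0-\tfrac12\hat z_0^2+\sigma\Psi_a\big(m(a,\chi)/\sigma\big)-\tfrac12\|a\|^2.\tag{2}$$
The zeroth coefficient separates from $J_n$ in the same way, so $\hat Z_{n,0}=\frac1n\sum_i\hat Y_{i,0}$. When studying amplitudes and phases, we may therefore project all signals and observations onto the vectors with zero mean.

If all $a_s$ are positive, then $X^a$ is nondegenerate. In this case $\Psi_a$ is smooth, and its derivatives are jointly continuous in $(a,m)$.

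Put $\varepsilon=1/\sigma$ and divide $z$ and $Y$ by $\sigma$. With $a$ now denoting the amplitudes of $z/\sigma$, the objective becomes
$$H(a,\chi)=\Psi_a\big(\varepsilon m(a,\chi)\big)-\tfrac12\|a\|^2.$$

#### Step 2: Locating the Amplitudes

Let $H_0(a)=\Psi_a(0)-\frac12\|a\|^2$. On the sphere $\|a\|^2=(L-1)/L$, replace the constant in the covariance by $1/L$. The resulting matrix has unit diagonal and fixes $\mathbf 1$. It equals $I$ exactly when $a$ is constant. By Lemma A.1, the constant vector is the unique maximizer of $\Psi_a(0)$ on this sphere.

Since $\Psi_{ta}(0)=t\Psi_a(0)$ for $t\ge0$, the function $H_0$ has the unique maximizer $a^*=\alpha\mathbf1$. Let $\mathcal A$ be a compact neighborhood of $a^*$. By continuity and the quadratic decay of $H_0$, there is a $\gamma>0$ with
$$H_0(a)\le H_0(a^*)-\gamma(1+\|a\|)\qquad\text{for }a\notin\mathcal A.$$
Put $\gamma'=\gamma/(1+\|a^*\|)$. Comparing with the value at $a^*$ shows that, for any function $H'$,
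$$|H'(a,\chi)-H_0(a)|\le\gamma'\|a\|\ \text{ for all }a,\chi\quad\Longrightarrow\quad\text{every maximizer of $H'$ has }a\in\mathcal A.\tag{3}$$
Since $|H-H_0|\le\varepsilon\|\rho\|\|a\|$ and $\mathcal A$ is arbitrary, the first assertion follows.

#### Step 3: Expanding the Objective

The function $\Psi_a$ is invariant under cyclic shifts of $m$, and so is each homogeneous term of its Taylor series at zero. In Fourier coordinates, these terms contain only monomials whose frequencies sum to zero modulo $L$. Hence, at $m=m(a,\chi)$, the term of degree $j$ is a linear combination of products $\chi_{s_1}\cdots\chi_{s_j}$ over relations of length $j$. For $j<k$, it does not depend on $\chi$.

We now compute the term of degree $k$ at $a^*$. Let $\Psi(m)=\mathbb E\max_l(m_l+\xi_l)$ with independent standard normal $\xi_l$. Then $\Psi_{a^*}(m)=\alpha\sqrt L\,\Psi(m/(\alpha\sqrt L))$, and
$$\Psi(m)-\Psi(0)=\int\Big[\Phi(t)^L-\prod_l\Phi(t-m_l)\Big]dt.$$
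Gaussian tails justify differentiation under the integral. With $p_j(m)=\sum_lm_l^j$, we have the identity of Taylor series
$$\prod_l\Phi(t-m_l)=\Phi(t)^L\exp\Big(\sum_{j\ge1}\frac{(-1)^j}{j!}r^{(j-1)}(t)\,p_j(m)\Big).$$
The coefficient of each non-constant monomial in the $p_j$ is $\Phi^L$ times a polynomial in $t$ and $r$ that is divisible by $r$. It is therefore integrable. Consequently, the degree-$k$ term of $\Psi$ is a polynomial in $p_1,\dots,p_{k-1}$ plus
$$\frac{(-1)^{k-1}}{k!}\,p_k(m)\int r^{(k-1)}\Phi^L\,dt=\frac{c_k(L)}{k!}\,p_k(m),$$
where we integrated by parts. Moreover, $p_j(m(a^*,\chi))=L\alpha^jP_j(\chi)$, which is constant for $j<k$.

For $a$ near $a^*$, the Taylor remainder of $\Psi_a$ after degree $k$ has $j$-th derivatives of size $O(\|m\|^{k+1-j})$ for $j\le2$. Its contribution to $H(a,\cdot)$ thus has $C^2$-norm $O(\varepsilon^{k+1})$. We conclude that, as $(a,\varepsilon)\to(a^*,0)$,
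$$\varepsilon^{-k}\big[H(a,\cdot)-H(a,\mathbf1)\big]\ \longrightarrow\ \kappa\,c_k(L)\big[P_k-P_k(\mathbf1)\big]\quad\text{in }C^2(\mathbb T).\tag{4}$$
Here $\kappa>0$ depends only on $k$ and $L$. The convergence is uniform over bounded $\rho$ with the given support.

If $(a,\chi)$ maximizes $H$, then $\chi$ maximizes $H(a,\cdot)$. The second assertion now follows from the first and from (4). ∎

### B.3 Proof of Theorem 3.2

In this proof, $c$ and $C$ denote positive constants that depend only on $L$ and $B$ and may change between lines.

#### Step 1: Reflection Symmetry

Conjugating $\chi$ reverses the coordinates of $m(a,\chi)$. Multiplying $\chi$ by $(\omega^{ls})_s$ shifts them. Reversal and shifts preserve the law of $X^a$, so both operations preserve the objective. Reflection symmetry was also used in [15].

Let $g$ be a $C^2$ function on $\mathbb T$ with $g(\bar\chi)=g(\chi)$. Then
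$$|g(\chi)-g(\mathbf1)|\le C\|g\|_{C^2}\|\chi-\mathbf1\|^2,\tag{5}$$
where the norm is taken over the closed ball of radius $\|\chi-\mathbf1\|$ around $\mathbf1$. To see this on the identity component, write $\chi=e^{\mathrm i\theta}$ with $\theta_{-s}=-\theta_s\in[-\pi,\pi]$. The function $t\mapsto g(e^{\mathrm it\theta})$ is even, and Taylor's formula gives (5). For even $L$ there is a second component. On it, $\|\chi-\mathbf1\|\ge2$ and (5) is immediate.

#### Step 2: Quadratic Growth at High Noise

We use the Fourier argument from linearity testing [5]. The real numbers $f_l=L^{-1}\sum_s\chi_s\omega^{-ls}$ satisfy $\sum_lf_l^2=1$. Hence
$$\frac1{L^2}\sum_{s_1+s_2+s_3=0}\chi_{s_1}\chi_{s_2}\chi_{s_3}=\sum_lf_l^3\le\max_lf_l=1-\frac{d(\chi)^2}{2L}.$$
Triples with a zero entry have product one. All other triples are relations with weight at least $B^{-3}$. It follows that
$$P_3(\mathbf1)-P_3(\chi)\ge\tfrac12LB^{-3}d(\chi)^2.$$

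There are no nontrivial relations of length less than three, so (4) holds with $k=3$. Also $c_3(L)>0$ by Proposition 4.2. Apply (5) to the difference of the two sides of (4), after shifting $\chi$ so that $\|\chi-\mathbf1\|=d(\chi)$. We obtain a compact neighborhood $\mathcal A$ of $a^*$, consisting of positive vectors, and an $\varepsilon_0>0$ such that
$$H(a,\mathbf1)-H(a,\chi)\ge c\,\varepsilon^3d(\chi)^2\qquad(a\in\mathcal A,\ \chi\in\mathbb T,\ \varepsilon\le\varepsilon_0).\tag{6}$$

Choose $\sigma_1\ge\max(1,1/\varepsilon_0)$ so that $\|\rho\|/\sigma_1\le\gamma'/2$ on $\mathcal U_B$. For $\sigma\ge\sigma_1$, statements (3) and (6) show that every element of $\mathcal F(u)$ has positive amplitudes and $d(\chi)=0$.

#### Step 3: Low Noise

Every $z\in\mathcal F(u)$ satisfies $F(z)\le F(u)\le L\sigma^2$. The triangle inequality gives $\delta(z,u)\le2\sigma\sqrt L$. After a shift of $z$, we therefore have $a\to\rho$ and $\chi\to\mathbf1$ as $\sigma\to0$, uniformly on $\mathcal U_B$. In this step the amplitudes are not rescaled.

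For $l\ne0$,
$$m_0(\rho,\mathbf1)-m_l(\rho,\mathbf1)=\sum_{s\ne0}\rho_s^2\big(1-\cos(2\pi ls/L)\big)\ge LB^{-2}.$$
Thus $m_0-m_l\ge B^{-2}$ on a neighborhood of $(\rho,\mathbf1)$ of fixed size. On this neighborhood,
$$0\le\max_l(m_l+\sigma X_l^a)-(m_0+\sigma X_0^a)\le(2\sigma\|X^a\|_\infty-B^{-2})_+.$$
Put $g(\chi)=\sigma\Psi_a(m/\sigma)-m_0$ with $m=m(a,\chi)$. This is the expectation of the middle expression. Differentiating the Gaussian density shows that, for $\sigma\le1$, its $C^2$-norm near $\mathbf1$ is at most
$$C\sigma^{-2}\,\mathbb E\big[(1+\|X^a\|^2)(2\sigma\|X^a\|_\infty-B^{-2})_+\big].$$
This bound tends to zero with $\sigma$. By (2) and (5), replacing $\chi$ by $\mathbf1$ increases $J$ by
$$\tfrac12\sum_{s\ne0}a_s\rho_s|\chi_s-1|^2+g(\mathbf1)-g(\chi)\ge(c-o(1))\|\chi-\mathbf1\|^2.$$
So for $\sigma$ below some $\sigma_0$, every element of $\mathcal F(u)$ again has positive amplitudes and $d(\chi)=0$.

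Let $\chi_n$ be the phase error of $Z_n$. In both noise regimes, Lemma 3.1 yields $d(\chi_n)\to0$ almost surely. The first assertion follows from the strong law and
$$\delta(U_n,u)\le|\hat Z_{n,0}-\hat u_0|+\|\tilde\rho-\rho\|+B\,d(\chi_n).\tag{7}$$

#### Step 4: The Finite-Sample Bound

Let $\sigma\ge\sigma_1$, and return to the centered and rescaled problem. Its observations $y$ satisfy $\mathbb E\|y\|^2\le C$. Let $H_n$ be the empirical version of $H$. Let $G_n$ be the Lipschitz constant of $H_n-H$, viewed as a function of the signal $z$. We claim that
$$\mathbb EG_n^2\le C/n.\tag{8}$$

Let $l(z,y)$ be the smallest index maximizing $\langle R_lz,y\rangle$. Then $R_{-l(z,y)}y$ is a subgradient of the convex function $z\mapsto\max_l\langle R_lz,y\rangle$. Write $\mathbb E_n$ for the sample average. Integration along segments gives
$$G_n\le\sup_z\big\|(\mathbb E_n-\mathbb E)R_{-l(z,y)}y\big\|.$$
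Each coordinate of $R_{-l(z,y)}y$ is a sum of $L$ functions $y_j1_{\{l(z,y)=l\}}$. The sets $\{y:l(z,y)=l\}$ are intersections of $L-1$ half-spaces. For fixed $j$ and $l$, these functions therefore form a VC-subgraph class whose dimension is bounded in terms of $L$.

For such a class with envelope $e$, one has $\mathbb E\sup_f|(\mathbb E_n-\mathbb E)f|^2\le C\,\mathbb Ee^2/n$ [18, Theorems 2.6.7 and 2.14.1]. Taking $e(y)=\|y\|$ proves (8).

Suppose that $G_n\le\gamma'/2$. Since $H_n-H$ vanishes at $z=0$, we have $|H_n-H_0|\le\gamma'\|a\|$. By (3), the amplitudes $a_n$ of $Z_n/\sigma$ lie in $\mathcal A$. The signal with coordinates $(a_n,\chi_n)$ is within distance $C\,d(\chi_n)$ of a shift of the signal with coordinates $(a_n,\mathbf1)$. Its optimality for $H_n$, together with (6), gives
$$c\,\varepsilon^3d(\chi_n)^2\le H(a_n,\mathbf1)-H(a_n,\chi_n)\le C\,G_n\,d(\chi_n).$$
Hence $d(\chi_n)\le C\sigma^3G_n$. The same bound holds when $G_n>\gamma'/2$, because $d$ is bounded and $\sigma\ge1$. By (8), $\mathbb E\,d(\chi_n)^2\le C\sigma^6/n$.

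Finally, $|\tilde\rho_s-\rho_s|\le B|\tilde\rho_s^2-\rho_s^2|$ and $\operatorname{Var}|\hat Y_s|^2\le C\sigma^4$. Thus the first two terms in (7) have mean squares at most $\sigma^2/n$ and $C\sigma^4/n$. This proves the second assertion. ∎

### B.4 Proof of Proposition 4.2

**1.** The first assertion follows from $-r'=r(t+r)>0$.

**2.** Write $\langle f\rangle=\int f\,\Phi^6\,dt$ and $I_j=\langle r^j\rangle$. The density of $M_6$ is $6r\Phi^6$, so $c_6(6)=6\langle r\,r^{(4)}\rangle$. Repeated differentiation gives
$$r^{(4)}=(t^4-6t^2+3)r+(15t^3-25t)r^2+(50t^2-20)r^3+60tr^4+24r^5.$$
Integrating the derivative of $t^ir^j\Phi^6$ yields
$$j\langle t^{i+1}r^j\rangle=i\langle t^{i-1}r^j\rangle+(6-j)\langle t^ir^{j+1}\rangle.$$
This recurrence gives
$$\begin{aligned}
\langle tr^5\rangle&=\tfrac15I_6,&\langle t^2r^4\rangle&=\tfrac14I_4+\tfrac1{10}I_6,\\
\langle tr^3\rangle&=I_4,&\langle t^3r^3\rangle&=\tfrac{11}{12}I_4+\tfrac1{10}I_6,\\
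\langle t^2r^2\rangle&=\tfrac12I_2+2I_4,\qquad&\langle t^4r^2\rangle&=\tfrac34I_2+\tfrac{29}6I_4+\tfrac15I_6.
\end{aligned}$$
Therefore
$$\tfrac16c_6(6)=\tfrac34I_2-\tfrac{311}{12}I_4+\tfrac{427}{10}I_6.$$
The recurrence also gives $30I_2=\mathbb EM_6\le\sqrt{2\log6}<2$. Direct integration and the bivariate Gaussian orthant formula give
$$I_6=\frac{(2\pi)^{-5/2}}{\sqrt6}<0.00413,\qquad I_4=\frac{(2\pi)^{-3/2}}2\Big(\frac14+\frac{\arcsin(1/5)}{2\pi}\Big)>0.00894.$$
Hence $c_6(6)/6<0.05-0.2316+0.1764<0$.

**3.** Put $M=M_L$, $b=\sqrt{2\log L}$, $K=\lceil21\log L\rceil$, and $A=\{M\ge0.99b\}$. The Gaussian tail estimate shows that $\mathbb P(M\le b)\to1$. It also shows that, for every fixed $\zeta\in(0,1)$ and large $L$,
$$\mathbb P\big(M\le(1-\zeta)b\big)\le\exp(-L^\zeta).$$
Together with $\varphi\le r\le2\varphi$ on $[0,\infty)$, these bounds imply, for fixed $j\ge0$ and fixed real $x$ with $|x|\le2/3$,
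$$\mathbb E\big[(1+M)^j\,r(M-xb)1_A\big]=L^{-(1-x)^2+o(1)}.\tag{9}$$
For the lower bound, restrict to $M\le b$. For the upper bound, split at $M=(1-\zeta)b$ and let $\zeta$ tend to zero after $L\to\infty$.

Next, let $w=t+\mathrm iy$ with $|y|\le t$. Integration along a horizontal ray gives
$$|1-\Phi(w)|\le e^{y^2/2}(1-\Phi(t))\le\tfrac12.$$
Also $|\varphi(w)|\le(2\pi)^{-1/2}$. Thus $r$ is analytic and bounded by one on this sector. Since $0.7<0.99/\sqrt2$, the function
$$g(x)=\mathbb E[r(M-xb)1_A]=\sum_{j\ge0}g_jx^j$$
is analytic and bounded by one on the disc $|x|<0.7$. We need three properties of its coefficients.

(a) Cauchy's estimate gives $\sum_{j>K}|g_j|(2/3)^j\le20(20/21)^K\le20/L$.

(b) For each fixed $j$, we have $|g_j|\le L^{-1+o(1)}$. Indeed, by induction, $r^{(j)}$ is a polynomial in $t$ and $r$ that is divisible by $r$, has degree at most $j+1$, and has absolute coefficient sum at most $2^jj!$. Hence
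$$|r^{(j)}(t)|\le2^jj!\,(1+|t|)^jr(t),$$
and (9) applies with $x=0$.

(c) For large $L$ and all $j\le K$, the same derivative bound and the Cauchy–Schwarz inequality give
$$\Big|g_j-\frac{b^j}{j!}c_{j+2}(L)\Big|\le(2b)^j\Big(\mathbb E(1+|M|)^{2j+2}\ \mathbb P(A^c)\Big)^{1/2}\le L^{-2}.$$
Here $(2b)^j$ and the moment are both $\exp(O(\log L\log\log L))$, whereas $\mathbb P(A^c)\le\exp(-L^{0.01})$.

Consider the polynomial
$$p(x)=\sum_{k_0\le j\le K,\ j\text{ odd}}\frac{b^j}{j!}c_{j+2}(L)\,x^j.$$
For fixed $0<x\le2/3$, properties (a)–(c) show that $p(x)$ differs from $(g(x)-g(-x))/2$ by at most $L^{-1+o(1)}$. By (9),
$$p(x)=L^{-(1-x)^2+o(1)}.$$
If all coefficients of $p$ were non-negative, the Cauchy–Schwarz inequality would give $p(1/\sqrt3)^2\le p(1/2)\,p(2/3)$. This is impossible for large $L$, because
$$2(1-1/\sqrt3)^2<0.358<0.361<\tfrac14+\tfrac19.$$
Hence $c_k(L)<0$ for some odd $k$ with $k_0\le k\le K+2\le22\log L$. ∎

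### B.5 Proof of Proposition 4.3

We construct random vectors in a free abelian group and then encode them as integers. Constants are absolute, and limits refer to $k\to\infty$.

Let $q=\lfloor k/(160\log k)\rfloor$ and $N=\lfloor\beta k\rfloor$, where $\beta>0$ is a small constant fixed in Step 1. Choose positive integers $D_1,\dots,D_q$ that differ by at most one and sum to $(k-1)/2$. Denote the standard basis of $\mathbb Z^{3q}$ by $e_{i,t}$, where $1\le i\le q$ and $t\in\mathbb Z_3$. For $T\in\mathbb Z_3^q$, put
$$v(T)=\sum_{i=1}^qD_i(e_{i,T_i}-e_{i,T_i+1}).$$
Then $\|v(T)\|_1=k-1$. Draw $T^1,\dots,T^N$ independently and uniformly, and set $v_j=v(T^j)$.

#### Step 1: Excluding Short Relations

We show that, with probability tending to one,
$$\Big\|\sum_jx_jv_j\Big\|_1\ge k-1\qquad\text{for all }x\in\mathbb Z^N\text{ with }0<\|x\|_1\le k.\tag{10}$$
Let $f_t=e_t-e_{t+1}\in\mathbb Z^3$. For fixed $x$, the numbers
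$$\Delta_i=\tfrac12\Big\|\sum_jx_jf_{T_i^j}\Big\|_1$$
are independent and identically distributed non-negative integers. The inequality in (10) reads $\sum_iD_i\Delta_i\ge\sum_iD_i$. It always holds if $x$ has exactly one nonzero entry.

*Small supports.* Suppose that $x$ has at least two nonzero entries. Separate one of them, and write the vector defining $\Delta_i$ as $w+x_jf_t$, with $t$ uniform and independent of $w$. Conditioning on all but one nonzero summand of $w$ shows that $\mathbb P(w=0)\le1/3$.

Given $w$, the three possible vectors have pairwise distance at least two in the norm $\frac12\|\cdot\|_1$. The three values of $\min(\Delta_i,2)$ therefore sum to at least four, unless all three vectors have norm one. In that case they form the set $\{f_0,f_1,f_2\}$ or its negative. Their sum $3w$ then vanishes. Consequently,
$$\mathbb E\min(\Delta_i,2)\ge\tfrac13\cdot1+\tfrac23\cdot\tfrac43=\tfrac{11}9.$$
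The $D_i$ are within a factor two of each other. By Hoeffding's inequality, $x$ violates (10) with probability at most $e^{-cq}$. The number of vectors $x$ with at most $\sqrt k$ nonzero entries is at most $(N(2k+1))^{\sqrt k}=e^{o(q)}$. A union bound handles all of them.

*Large supports.* Suppose that $x$ has more than $\sqrt k$ nonzero entries. The first coordinate of the vector defining $\Delta_i$ is $\sum_jx_j\zeta_j$, with independent $\zeta_j$ uniform on $\{-1,0,1\}$. The Littlewood–Offord inequality [7] states that a randomly signed sum of $m$ nonzero numbers takes any given value with probability $O(m^{-1/2})$. Conditioning on which $\zeta_j$ vanish gives $\mathbb P(\Delta_i\le1)\le Ck^{-1/4}$.

A violation of (10) requires $\Delta_i\le1$ for at least $q/3$ indices. For large $k$, its probability is therefore at most
$$2^q(Ck^{-1/4})^{q/3}\le e^{-k/2000}.$$
There are at most $2^N\binom{N+k}{N}$ vectors with $\|x\|_1\le k$. Fix $\beta$ so small that this number is at most $e^{k/4000}$. Another union bound proves (10).

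#### Step 2: Excluding Small Phase Errors

Call an array of angles $\psi=(\psi_{it})$ *admissible* if $\sum_t\psi_{it}=0$ modulo $2\pi$ for every $i$. Put $V_\psi(T)=\sum_i\psi_{i,T_i}$. Fix an integer $h$ with $(16/h)^{\beta/2}\le e^{-2}$, and let $\eta=1/h$. We show that, with probability tending to one, every admissible $\psi$ satisfies
$$\#\{j:\ |V_\psi(T^j)-\pi|\ge\eta\}\ge N/10.\tag{11}$$
Call $\psi$ *diffuse* if $|\mathbb Ee^{\mathrm i\nu V_\psi(T)}|\le1/h$ for all integers $1\le\nu<h$.

*Diffuse arrays.* The Fejér kernel $\sum_{|\nu|<h}(1-|\nu|/h)e^{\mathrm i\nu\theta}$ is non-negative, and it is at least $h/2$ for $|\theta|\le2/h$. For diffuse $\psi$, its expectation at $\theta=V_\psi(T)-\pi$ is at most two. Hence
$$\mathbb P\big(|V_\psi(T)-\pi|\le2/h\big)\le4/h.$$
Partition the space of arrays into at most $(7hq)^{3q}$ boxes with sides at most $1/(hq)$. For large $k$, there are at most $e^k$ boxes. In each box that contains a diffuse array, fix one as a representative.

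Within a box, $V_\psi(T)$ varies by at most $1/h$. So if a diffuse array violates (11), its representative takes a value within $2/h$ of $\pi$ at $N/2$ or more of the points $T^j$. The probability that this happens for some representative is at most
$$e^k\,2^N(4/h)^{N/2}=e^k(16/h)^{N/2}\to0.$$

*Other arrays.* If $\psi$ is not diffuse, there is a $\nu$ with $1\le\nu<h$ and
$$h^{-2}<\prod_i\Big|\frac13\sum_te^{\mathrm i\nu\psi_{it}}\Big|^2\le\exp\Big(-\frac19\sum_i\sum_{t<t'}|e^{\mathrm i\nu\psi_{it}}-e^{\mathrm i\nu\psi_{it'}}|^2\Big).$$
Write $\psi_{it}=\psi_{i0}+2\pi y_{it}/\nu+w_{it}$ modulo $2\pi$, with $y_{it}\in\{0,\dots,\nu-1\}$ and $w_{it}\in[-\pi/\nu,\pi/\nu]$. Since $|e^{\mathrm i\nu w_{it}}-1|\ge2|w_{it}|/\pi$, we obtain $\|w\|^2\le45\log h$. Thus, modulo $2\pi$,
$$V_\psi(T)=\frac{2\pi}\nu\sum_iy_{i,T_i}+\theta+\sum_iw_{i,T_i}\qquad\text{for some }\theta\in[-\pi,\pi].$$

Fix $(\nu,y)$. The last two terms form the inner product of $(\theta,w)$ with a vector of norm $\sqrt{q+1}$ that depends only on $T$. Cosine is 1-Lipschitz. Symmetrization and the contraction principle for Rademacher averages [11] therefore give
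$$\mathbb E\sup_{\theta,w}\Big(\mathbb E\cos V_\psi(T)-\frac1N\sum_j\cos V_\psi(T^j)\Big)\le2\sqrt{\frac{(\pi^2+45\log h)(q+1)}N}\to0.$$
By the bounded differences inequality, the supremum exceeds $1/5$ with probability at most $e^{-N/200}$ for large $k$. There are at most $h^{3q+1}=e^{o(N)}$ pairs $(\nu,y)$. Hence, with probability tending to one, all these suprema are at most $1/5$.

For admissible $\psi$, the angles $V_\psi(T)$, $V_\psi(T+\mathbf1)$, and $V_\psi(T+2\cdot\mathbf1)$ have the same law and sum to zero. The cosines of three angles with sum zero add up to at least $-3/2$. Thus $\mathbb E\cos V_\psi(T)\ge-1/2$, and the sample average is at least $-0.7$. A violation of (11) would make this average at most $-0.9\cos\eta+0.1<-0.7$. This proves (11).

#### Step 3: Encoding the Vectors as Frequencies

Fix an outcome that satisfies (10) and (11). Define a homomorphism $\iota:\mathbb Z^{3q}\to\mathbb Z$ by sending the basis vectors to $1,k^2,k^4,\dots,k^{6q-2}$. It does not vanish on any nonzero vector whose entries have absolute value less than $k^2$.

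Consider the family consisting of all $e_{i,t}$ and all $v_j$. Every integer combination of this family whose coefficients have $\ell_1$-norm at most $k$ has entries of absolute value less than $k^2$. So such a combination vanishes exactly when its image does. By (10), a vanishing combination with coefficients not all zero has coefficient norm at least $1+(k-1)=k$.

Let $S$ consist of the absolute values of the images of the family. By the preceding paragraph, these $3q+N$ integers are positive and distinct, and the second assertion holds. The first follows from $k\max S\le k^{6q}\le e^{6k/160}<e^{k/22}$.

Let $(\theta_s)$ satisfy the hypothesis of the third assertion, and put $\theta_{-s}=-\theta_s$. The array
$$\psi_{it}=D_i\big(\theta_{\iota(e_{i,t})}-\theta_{\iota(e_{i,t+1})}\big)$$
is admissible. The definition of $v_j$ is a vanishing combination of coefficient norm exactly $k$. Hence $\theta_{\iota(v_j)}=V_\psi(T^j)-\pi$ modulo $2\pi$. By (11), at least $N/10$ of these angles have absolute value at least $\eta$. For large $k$ we have $3q\le N$, and so $N/10\ge|S|/20$. ∎

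### B.6 Proof of Theorem 3.3

Let $\Sigma$ be the support of the signal $u$ chosen below, with frequencies represented in $(-L/2,L/2)$. For $z$ with nonzero Fourier coefficients on $\Sigma$, define
$$E(z,u')^2=\min_\tau\sum_{s\in\Sigma}\operatorname{dist}\big(e^{-2\pi\mathrm i\tau s/L}\hat u'_s,\ [0,\infty)\,\hat z_s\big)^2.$$
Here $\tau$ ranges over $\mathbb Z_6$ if $L=6$, and over $[0,L]$ otherwise. The function $E$ is continuous. It bounds from below the distance between any correction of $z$ and any of these shifts of $u'$. Moreover, $E(z,u)$ is a continuous function of the phase error of $z$ alone.

**1.** Let $L=6$ and $u_j=\cos(\pi j/3)$. Then $\Sigma=\{\pm1\}$, all relations of length less than six are trivial, and
$$P_6(\chi)=\text{const}+2\rho_1^6\operatorname{Re}\chi_1^6.$$
By Theorem 4.1 and $c_6(6)<0$, every limiting phase error satisfies $\chi_1^6=-1$. Its angle to every sixth root of unity is at least $\pi/6$, and $\sin(\pi/6)=1/2$. By compactness of $\mathbb T$, we have $E(z,u)>0.49\|u\|$ for all $z\in\mathcal F(u)$ once $\sigma$ is large.

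**2.** Let $L$ be large. Take $k_0$ and $\eta$ from Proposition 4.3, then $k$ from Proposition 4.2, and then the corresponding set $S$. We have $k\max S<e^{k/22}\le L$. Let $\hat u_s=1$ on $\Sigma=S\cup(-S)$, and $\hat u_s=0$ elsewhere. Every relation of length at most $k$ then has sum zero in $\mathbb Z$. In particular, those of length less than $k$ are trivial.

By Theorem 4.1, every limiting phase error $\chi$ minimizes $P_k$. Since $k$ is odd, setting $\chi_s=-1$ on $\Sigma$ makes every term of $P_k$ equal to $-1$. Therefore every minimizer has all terms equal to $-1$.

It follows that, for every real $\tau$, the angles $\theta_s=\arg\chi_s+2\pi\tau s/L$ satisfy the hypothesis of the third assertion of Proposition 4.3. At least one twentieth of them have absolute value at least $\eta$. Each corresponding frequency contributes at least $\sin^2\eta$ to the sum defining $E^2$. Hence, with $c=(\sin\eta)/5$, we have $E(z,u)>c\|u\|$ for all $z\in\mathcal F(u)$ once $\sigma$ is large.

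**3.** In either case, fix such a $\sigma$. The set of pairs $(z,u')$ for which $E(z,u')$ is defined and exceeds $c\|u'\|$ is open. It contains the compact set $\mathcal F(u)\times\{u\}$, and hence a product $\mathcal V\times\mathcal O_\sigma$ of open neighborhoods of $\mathcal F(u)$ and $u$.

By Lemma 3.1, we can shrink $\mathcal O_\sigma$ so that $\mathcal F(u')\subset\mathcal V$ for all $u'\in\mathcal O_\sigma$. If $u'$ is the true signal, the same lemma shows that almost surely $Z_n\in\mathcal V$ for all large $n$. Then $E(Z_n,u')>c\|u'\|$, which proves all assertions. ∎
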